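\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\def\Z{\mathbb Z}
\def\E{{\bf E}}
\def\x{{\mathbf x}}
\def\M{\mathcal M}
\def\Cov{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The exact error exponent of clustering $\rho$-mixing processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples of length $n$ are to be grouped according to the stationary processes that generated them. We find the smallest probability of error that can be guaranteed, up to a factor $1+o(1)$ in the exponent, when the maximal correlation coefficients of the processes are bounded by a sequence $\rho_g$. For polynomial and slower regular rates it is the product $\rho_1\rho_2\rho_4\rho_8\cdots$ over the dyadic lags up to $n$. For $\rho_g=\exp(-cg^\gamma)$, $0<\gamma<1$, it is $\exp(-cC_\gamma(n/2)^\gamma)$, with an explicit constant whose form changes at $\gamma=1/2$. For $\rho_g=e^{-cg}$ it is $\exp(-cn/\log_2n)$. For each rate, the lower bound comes from one pair of binary processes, and holds even if both are known. The upper bounds are all attained by one quadratic algorithm, which is given neither the rate nor the number of clusters.
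\end{abstract}

\section{Introduction}
In the problem of clustering processes, as formulated by Ryabko \cite{R}, each of $N$ samples comes from an unknown stationary ergodic distribution, and two samples belong together exactly when their distributions coincide. It is shown in \cite{R} that this partition can be recovered asymptotically if either the number of clusters or a bound on the mixing rate is known. In the second case a bound on the probability of error is also given. Two questions are left open there: to find tight bounds for the various notions of mixing, and to treat the case in which $N$ grows with the length $n$ of the samples.

We address both questions for $\rho$-mixing, which measures the largest correlation between a function of the past and a function of the future. This notion suits clustering because any number of independent samples, taken jointly, obey the same bound as each of them does. Suppose that the coefficient at lag $g$ is at most $\rho_g$. We show that the best guarantee on the probability of error is $\exp(-(1+o(1))R(n))$, where $R$ is as follows.
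\[
\begin{array}{l|l}
\rho_g & R(n)\\ \hline
(\ln(e+g))^{-\theta} & \theta\,\log_2n\,\ln\ln n\\
(1+g)^{-\theta} & (\theta/2)\,\log_2n\,\ln n\\
\exp(-cg^\gamma),\ 0<\gamma\le1/2 & c\,(1-2^{-\gamma/(1-\gamma)})^{\gamma-1}(n/2)^\gamma\\
\exp(-cg^\gamma),\ 1/2\le\gamma<1 & 2c\,(1-2^{1-1/\gamma})^{\gamma}(n/2)^\gamma\\
\exp(-cg) & cn/\log_2n
\end{array}
\]
The exponent does not depend on how well separated the clusters are. It does not improve if their number, or even their distributions, are revealed. Moreover, $R(n)$ is the sharp threshold for $\ln N$ below which all $N$ samples can be clustered correctly.

Optimal error exponents are classical for finite Markov chains \cite{G}. Under mixing conditions alone, the works on clustering \cite{R,RM} give upper bounds, obtained by blocking at a single scale. The bound of \cite{R} is at best polynomial for polynomial rates, and at best $\exp(-c'n^{\gamma/(1+\gamma)})$ for the rate $\exp(-cg^\gamma)$. Better upper bounds can be derived from the probability literature. Shao's moment inequalities for $\rho$-mixing sequences \cite{Sh} give a decay faster than every power of $n$. The inequalities of Merlev\`ede, Peligrad and Rio give $\exp(-c'n^\gamma)$ for $\gamma<1$ \cite[Theorem~1]{MPR2} and $\exp(-c'n/\ln n)$ for $\gamma=1$ \cite[Corollary~12]{MPR1}, with $c'$ depending on the size of the deviation. Bryc and Dembo \cite{BD} prove a large deviation principle under super-exponential mixing, and show that it can fail under exponential mixing. We know of no earlier matching lower bounds, or exact constants, under $\rho$-mixing.

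The exponents come from one inequality. If a stretch of data is atypical with probability $P$, then two such stretches at distance $g$ are both atypical with probability at most $P^2+\rho_gP$. For $\gamma<1/2$ the best choice of $g$ leaves the second term dominant, while for $\gamma>1/2$ it pays to widen the gap until the two terms balance. Iterating over scales in this way follows the doubling arguments of \cite{I,Sh} and the Cantor-set constructions of \cite{MPR1,MPR2}. Our algorithm represents each sample by a short block that is close to most of its other blocks, so that an error requires half of a sample to be atypical. This is the median device of \cite{NY,HS}; see \cite{LT} for medians of means under $\alpha$-mixing.

The main work is to show that nothing is lost in the iteration. We need a stationary process that is extremal at all scales and obeys the correlation bound at every lag. We define it by a signed sum, in which the unwanted correlations cancel exactly, and then prove that the sum is a probability measure. The positivity argument is in the spirit of the work on the local lemma and the hard-core gas \cite{She,SS}. Since $\alpha$-mixing coefficients are bounded by $\rho$-mixing ones, the example also limits any improvement of \cite[Theorem~2]{R} under its own assumptions.

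\section{Preliminaries}
All processes are stationary, indexed by $\Z$, and $[0,1]$-valued. We write $\mu$ for their distributions and keep the letter $\rho$ for the mixing coefficients. Let $B^{m,l}$ be the partition of $\mathbb R^m$ into cubes of side $1/l$ with a vertex at the origin. For $B\in B^{m,l}$, let $\nu(\x,B)$ be the fraction of the $m$-tuples of consecutive terms of a sample $\x$ that lie in $B$, or $0$ if there are no such tuples. As in \cite{R}, the distributional distance is
\[
d(\mu,\mu')=\sum_{m,l\ge1}2^{-m-l}\sum_{B\in B^{m,l}}|\mu(B)-\mu'(B)|.
\]
We write $\hat d$ when one or both arguments are samples, with frequencies in place of probabilities. The triangle inequality holds for all such arguments.

For $g\ge1$, the coefficient $\rho(g)$ is the least number such that
\[
|\Cov(F,G)|\le\rho(g)\|F\|_2\|G\|_2
\]
for all square-integrable functions $F$ of $(X_t)_{t\le0}$ and $G$ of $(X_t)_{t\ge g}$. The coefficient $\alpha(g)$ is the supremum of $|\Cov(F,G)|$ over indicators, so $\alpha(g)\le\rho(g)$. If $\rho(g)\to0$, the process is ergodic. We use two known facts.

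\smallskip\noindent
(F1) (Cs\'aki and Fischer \cite{CF}; see \cite{Br}.) For finitely or countably many independent processes, the coefficient $\rho(g)$ of the joint process is the supremum of their coefficients $\rho(g)$.

\smallskip\noindent
(F2) (Bosq \cite{Bo}.) If $\E Y_t=0$ and $|Y_t|\le1$, then for all $\epsilon>0$ and all integers $K\in[1,m/2]$,
\[
P\Big(\Big|\sum_{t=1}^mY_t\Big|>m\epsilon\Big)\le4e^{-K\epsilon^2/8}+22(1+4/\epsilon)^{1/2}K\alpha(\lfloor m/2K\rfloor).
\]

\begin{definition}[rates and exponents]
A \emph{rate} is a concave increasing unbounded function $a:[0,\infty)\to[0,\infty)$ of one of the following kinds. Its \emph{exponent} $R$ is given alongside.
\begin{itemize}
\item[(i)] $a(g^2)=O(a(g))$ as $g\to\infty$; \ $R(n)=\sum_{0\le j\le\log_2n}a(2^j)$.
\item[(ii)] $a(g)=cg^\gamma$ with $0<\gamma<1$; \ $R(n)=cC_\gamma(n/2)^\gamma$, where
\[
C_\gamma=\begin{cases}(1-2^{-\gamma/(1-\gamma)})^{\gamma-1}&\text{if }\gamma\le1/2,\\ 2(1-2^{1-1/\gamma})^\gamma&\text{if }\gamma\ge1/2.\end{cases}
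\]
\item[(iii)] $a(g)=cg$; \ $R(n)=cn/\log_2n$. In this case we put $\gamma=1$.
\end{itemize}
The class $\M(a)$ consists of all processes with $\rho(g)\le e^{-a(g)}$ for every $g\ge1$.
\end{definition}

In case (i), $a(n)$ is bounded by a power of $\ln n$, and the terms with $2^j\ge\sqrt n$ show that
\begin{equation}\label{eq:R}
R(n)\asymp a(n)\ln n.
\end{equation}
In all three cases $\ln n=o(R(n))$. Asymptotic notation below is uniform over $\M(a)$.

\begin{lemma}[most blocks are typical]\label{l:block}
For every rate $a$,
\[
\sup_{\mu\in\M(a)}\mu\Big(\hat d(X_{1..h},\mu)>\frac1{2\ln h}\Big)\to0\quad\text{as }h\to\infty.
\]
\end{lemma}
\begin{proof}
Choose $g_0$ with $e^{-a(g_0)}\le1/8$. For $B\in B^{m,l}$, let $\sigma(t)$ be the largest $L^2$ norm of a sum of at most $t$ consecutive centred indicators of $B$. Removing at most $g_0+m+1$ middle terms leaves two sums of equal length with correlation at most $1/8$. Hence $\sigma(t)\le\frac32\sigma(t/2)+g_0+m+1$, and $\sigma(t)=O(mt^{0.6})$.

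Let $s=\lceil\sqrt{\ln h}\rceil$. Only $h^{o(1)}$ cubes with $m,l\le s$ meet $[0,1]^m$, and each contributes $O(sh^{-0.4})$ to $\E\hat d(X_{1..h},\mu)$. The other pairs $m,l$ contribute at most $4\cdot2^{-s}$. The expectation is therefore $o(1/\ln h)$, and Markov's inequality applies.
\end{proof}

\section{Main results}
We are given samples $\x_1,\dots,\x_N$, the shortest of length $n$. The \emph{target clustering} is the partition of $\{1..N\}$ by equality of the generating distributions. A \emph{clustering function} maps the samples to a partition of $\{1..N\}$, and may be randomized.

\subsection{The lower bound}
We first construct, for each large $n$, a binary process in $\M(a)$ in which ones are rare, but long stretches of ones are as likely as the mixing bound permits. Fix an integer $\ell\in[2,n]$, to be chosen later, and put
\[
f(x)=\int_1^x\frac{a(2t)+\sqrt{a(2t)}+5}{t\ln2}\,dt,\qquad v=2a(2\ell)+f(\ell)+\ln\ell,
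\]
\[
p=n^{-12},\qquad p'=pe^{-2a(2\ell)}.
\]
The numerator of the integrand is concave and positive on $[0,\infty)$. Thus the integrand is non-increasing and $f$ is concave. Let $K_L=e^{-f(L)}$ for $1\le L\le\ell$, let $K_L=0$ for $L>\ell$, and put $\kappa_L=p'(K_L-K_{L+1})$. Since $f(L+1)-f(L)\ge7/\ell$ for $L<\ell$,
\begin{equation}\label{eq:kappa}
pe^{-v}\le\kappa_L\le p'\qquad(1\le L\le\ell).
\end{equation}

A \emph{run} of a finite set $B\subset\Z$ is a maximal interval contained in it, and $\#B$ is the number of its runs. The \emph{hull} of $B$ is the least interval containing it. We call $B$ a \emph{shape} if each run has at most $\ell$ points and the hull has at most $n$ points. Write $A\preceq B$ if $A$ is a union of runs of $B$, possibly empty, and $A\prec B$ if also $A\ne B$. A \emph{split} of $B$ is a partition into non-empty $B',B''\preceq B$ whose \emph{width} $u=\min B''-\max B'$ is positive.

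\begin{definition}[costs and weights]
The cost of a shape is defined by recursion. Put $r(\emptyset)=0$, and $r(B)=v$ if $\#B=1$. If $\#B\ge2$, let $r(B)$ be the largest of the numbers $r(A)$, $A\prec B$, and of the numbers
\begin{equation}\label{eq:r}
\min\{s,\ s/2+a(u+2\ell)+v\},\qquad s=r(B')+r(B''),
\end{equation}
over all splits. Such a shape is \emph{linked} if $r(B)\ge s/2+a(u+2\ell)+v$ for every split. Put $W(B)=p^{\#B}e^{-r(B)}$. The weight $\kappa(B)$ of a non-empty shape is $\kappa_L$ if $B$ is one run of length $L$, is $W(B)$ if $B$ is linked, and is $0$ otherwise.
\end{definition}

These definitions are invariant under translations and reflections. The cost is monotone with respect to $\preceq$, and depends only on the pairwise distances between the runs. In particular, $W$ does not change if the last run is shortened from the right without being deleted.

\begin{lemma}[properties of the weights]\label{l:w}
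\begin{itemize}
\item[(a)] If $A\prec B$, then $\kappa(B)\le p^{\#B-\#A}W(A)$.
\item[(b)] Every shape $A$ is a union of non-empty shapes $B_i\preceq A$ with disjoint hulls such that $\prod_i\kappa(B_i)\ge W(A)$.
\item[(c)] If $U$ is a run of $B$, then $r(B)\le r(B\setminus U)+v$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from the monotonicity of $r$ and from $\kappa_L\le p$.

Part (b) is clear if $A$ is empty or linked, and follows from (\ref{eq:kappa}) if $\#A=1$. Otherwise, for some split, $r(A)$ is smaller than the second entry of the minimum (\ref{eq:r}). It is then at least the first entry. So $W(A')W(A'')\ge W(A)$ for this split, and we use induction.

For (c) we also use induction, the case $\#B=1$ being clear. If $r(B)=r(A)$ with $A\prec B$, then $r(B)\le r(A\setminus U)+v\le r(B\setminus U)+v$. Suppose instead that $r(B)$ is attained at a split. If $U$ is one of its two parts, then $r(B)\le s=v+r(B\setminus U)$. If not, deleting $U$ gives a split of $B\setminus U$ whose width is no smaller and whose value of $s$ is lower by at most $v$.
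\end{proof}

For a finite interval $I$, a \emph{family} is a set, possibly empty, of non-empty shapes in $I$ with disjoint hulls. Identify binary words with their sets of ones, and define a signed measure on $\{0,1\}^I$ by
\begin{equation}\label{eq:Q}
Q_I=\sum_{\{B_1,\dots,B_j\}}\ \sum_{A_1\preceq B_1,\dots,A_j\preceq B_j}\ \prod_{i=1}^j(-1)^{\#B_i-\#A_i}\kappa(B_i)\ \delta_{A_1\cup\dots\cup A_j}.
\end{equation}
Here the first sum is over families and $\delta$ denotes a unit mass. We have the following \emph{cancellation rule}: a family contributes nothing to the marginal on a set $V$ if a run of one of its members misses $V$. Indeed, keeping and dropping this run give opposite terms.

In particular, $Q_I$ has total mass $1$, and its marginal on $V$ is the same for all $I$ containing the $n$-neighbourhood of $V$. For a word $z$, we write $Q(z)$ for its mass when $I$ has the same length as $z$. The empty word has mass $1$.

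\begin{lemma}[$Q$ is a probability]\label{l:pos}
For large $n$, every $Q_I$ is non-negative. Moreover, if $x$ is any word and $y$ is a word of length at most $3n$ whose ones form a shape $A$, then
\begin{equation}\label{eq:ext}
Q(xy)\ge\tfrac12Q(x)W(A).
\end{equation}
\end{lemma}
\begin{proof}
The idea is that each dropped run costs a factor $p$, while by Lemma~\ref{l:w}(b) the same word can be produced without dropping any runs.

Let $z$ have length $T\ge1$. Sorting the families by the member that contains $T$, if any, gives
\[
Q(z)=1_{\{z_T=0\}}Q(z_{1..T-1})+\sum_{B,A}(-1)^{\#B-\#A}\kappa(B)\,Q(z_{1..\min B-1}).
\]
The sum is over shapes $B\subset[1,T]$ with $\max B=T$, and over $A\preceq B$ that agree with $z$ on the hull of $B$. Let $S(z)$ be the first term plus the terms with $A=B$. We prove by induction on $T$ that
\begin{equation}\label{eq:S}
Q(z)\ge\Big(1-\frac1{6n}\Big)S(z)\ge0.
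\end{equation}

Assume this for shorter words, so that all terms of $S(z)$ are non-negative. Suppose $z=xy$, with $y$ non-empty and as in the statement. Cut $y$ into the hulls given by Lemma~\ref{l:w}(b) and single zeros. Appending each piece corresponds to one term of $S$. Applying (\ref{eq:S}) after each piece but the last, and using $(1-1/6n)^{3n}\ge1/2$, we get
\begin{equation}\label{eq:S2}
S(z)\ge\tfrac12Q(x)W(A).
\end{equation}

By (\ref{eq:S2}) and Lemma~\ref{l:w}(a), a term of $Q(z)$ with $\#B-\#A=j\ge1$ has absolute value at most $2p^jS(z)$. There are at most $n$ choices of $\min B$, which determines $A$, and at most $n^{2j}$ choices of the other runs. These terms therefore total at most $2n\sum_{j\ge1}(n^2p)^jS(z)\le S(z)/6n$ in absolute value. This proves (\ref{eq:S}). Applying (\ref{eq:S}) after the last piece as well gives (\ref{eq:ext}).
\end{proof}

The marginals of the $Q_I$ thus define a stationary binary process $Y$. By the cancellation rule, only single runs contribute to the law of $Y_0$, so
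\begin{equation}\label{eq:rare}
P(Y_0=1)=\sum_LL\kappa_L\le n^{-10}.
\end{equation}

\begin{lemma}[$Y$ is mixing]\label{l:mix}
For large $n$, the process $Y$ belongs to $\M(a)$.
\end{lemma}
\begin{proof}
We expand a covariance over the shapes that cross or enter the gap. Linked shapes will be controlled by their costs, and single runs by the choice of $f$.

Fix $g\ge1$. It suffices to consider $F$ and $G$ that depend on finitely many coordinates and have $\|F\|_2=\|G\|_2=1$. We may then work under $Q_{[-T,T]}$ with $T$ large. Let $P^-$ and $P^+$ be its marginals on $I^-=[-T,0]$ and $I^+=[g,T]$. Each estimate for $I^-$ has a mirror image for $I^+$.

\smallskip\noindent\emph{Step 1: lower bounds on $P^-$.}
By cancellation, $P^-$ is also the marginal of $Q_{[-T,n]}$. For $-n\le t\le0$ and a shape $A\subset(t,0]$, let $\lambda_{t,A}=Q_{[-T,t]}\otimes\delta_A$, a probability measure on $\{0,1\}^{I^-}$. Appending $n$ zeros and using (\ref{eq:ext}) gives $W(A)\lambda_{t,A}\le2P^-$. By the Cauchy--Schwarz inequality, the integral of $F$ satisfies
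\begin{equation}\label{eq:one}
|\lambda_{t,A}(F)|\le\sqrt{2/W(A)}.
\end{equation}
For $1\le i\le\ell$ let $\lambda_i^-=\lambda_{-i,(-i,0]}$. By (\ref{eq:S}),
\[
P^-(x)\ge\sum_{b=0}^{\ell-1}Q(x1^b0^{n-b})\ge\frac12\sum_{b=0}^{\ell-1}S(x1^b)\ge\frac12\sum_{b=0}^{\ell-1}\sum_{i=1}^\ell\kappa_{i+b}\lambda_i^-(x).
\]
Since $\sum_b\kappa_{i+b}=p'K_i$, it follows that
\begin{equation}\label{eq:two}
\sum_{i=1}^\ell p'K_i\,\lambda^-_i(F)^2\le2.
\end{equation}
Also, at most $(2n)^{2j}$ shapes with $j$ runs have $0$ in their hull, and
\begin{equation}\label{eq:count}
\sum_{j\ge1}(2n)^{2j}\,2^{j+1}p^{j/4}=O(1/n).
\end{equation}

\smallskip\noindent\emph{Step 2: the expansion.}
The measure $P^-$ is a sum over the families all of whose runs meet $I^-$. Write $P^-=\sum_{s\ge0}\pi^-_s$, where $\pi_0^-$ collects the families inside $I^-$, and $\pi^-_s$ collects those with rightmost point $s\ge1$. Similarly write $P^+=\sum_{s'\ge0}\pi^+_{s'}$, with leftmost point $g-s'$ for $s'\ge1$. Only $s,s'<\ell$ occur.

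Call a shape \emph{crossing} if it meets both $I^-$ and $I^+$ and has no run inside the gap between them. A family that survives cancellation on $I^-\cup I^+$ either has one crossing member, or is the union of a left and a right family with $s+s'<g$. Put $\lambda^-_{B,A}=\lambda_{\min B-1,\,A\cap I^-}$, and define $\lambda^+_{B,A}$ symmetrically. Then
\begin{multline}\label{eq:cov}
\Cov(F,G)=\sum_{B\text{ crossing}}\kappa(B)\sum_{A\preceq B}(-1)^{\#B-\#A}\lambda^-_{B,A}(F)\lambda^+_{B,A}(G)\\
-\sum_{s+s'\ge g}\pi^-_s(F)\pi^+_{s'}(G).
\end{multline}

\smallskip\noindent\emph{Step 3: the last sum.}
For $s\ge1$, $\pi^-_s(F)$ is the sum of $\kappa(B)\sum_{A\preceq B}\pm\lambda^-_{B,A}(F)$ over the shapes $B$ whose last run contains $0$ and ends at $s$. If $\#B=j\ge2$, this expression has modulus at most $2^j\sqrt{2W(B)}$, by (\ref{eq:one}). If $B$ is one run of length $L$, with $i$ points in $I^-$, then $\kappa_L\le p'K_i$, and (\ref{eq:one}) and (\ref{eq:two}) bound the modulus by $4\sqrt{\kappa_L}$.

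As $v\ge2a(2\ell)$, both bounds are at most $2^{j+1}p^{j/2}e^{-a(2\ell)}$, where $j=\#B$. By (\ref{eq:count}), $\sum_{s\ge1}|\pi^-_s(F)|=O(1/n)e^{-a(2\ell)}$, and consequently $|\pi^-_0(F)|\le2$. The last sum in (\ref{eq:cov}) omits $s=s'=0$, and is empty unless $g\le2\ell$. Hence it is $O(1/n)e^{-a(g)}$.

\smallskip\noindent\emph{Step 4: crossing shapes with $j\ge2$ runs.}
Only linked shapes $B$ matter. Let $C^-$ and $C^+$ be the unions of the runs of $B$ that meet $I^-$ and $I^+$, respectively. We claim that
\begin{equation}\label{eq:link}
r(B)\ge\tfrac12\big(r(C^-)+r(C^+)\big)+a(g).
\end{equation}
If $C^-$ and $C^+$ are disjoint, they form a split of width at least $g-2\ell$, and (\ref{eq:link}) holds because $B$ is linked. Otherwise they share one run $U$, and $g<\ell$. By symmetry we may assume $C^+\ne U$. Then (\ref{eq:link}) follows from the split $(C^-,C^+\setminus U)$ and Lemma~\ref{l:w}(c).

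For $A\preceq B$ we have $W(A\cap I^\pm)\ge W(C^\pm)$. Also $\#C^-+\#C^+\le j+1$. By (\ref{eq:one}) and (\ref{eq:link}), the contribution of $B$ is at most
\[
\frac{2^{j+1}W(B)}{\sqrt{W(C^-)W(C^+)}}\le2^{j+1}p^{(j-1)/2}e^{-a(g)}\le2^{j+1}p^{j/4}e^{-a(g)}
\]
in modulus. By (\ref{eq:count}), the total is $O(1/n)e^{-a(g)}$.

\smallskip\noindent\emph{Step 5: crossing runs.}
These exist only if $g<\ell$. The terms with $A=\emptyset$ total at most $2n^2p'=O(1/n)e^{-a(g)}$, by (\ref{eq:one}). A run with $i$ points in $I^-$ and $j$ points in $I^+$ has length $L=i+j+g-1$. By (\ref{eq:two}), the terms with $A=B$ total at most twice the operator norm of the matrix
\[
H_{ij}=\frac{K_L-K_{L+1}}{\sqrt{K_iK_j}},\qquad1\le i,j\le\ell.
\]
This matrix is symmetric and non-negative, so its norm is at most its largest row sum.

Let $b=a(g)+\sqrt{a(g)}+5$. By concavity and the definition of $f$,
\[
\tfrac12\big(f(i)+f(j)\big)\le f(L/2)\le f(L)-b.
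\]
For $L\le\ell$, the difference $K_L-K_{L+1}$ is the integral of $e^{-y}$ over $[f(L),f(L+1))$, or over $[f(\ell),\infty)$ if $L=\ell$. For $y$ in this range,
\[
e^{-y}/\sqrt{K_iK_j}\le\min\{e^{-b},e^{-(y-f(i))/2}\}.
\]
Different $j$ give disjoint ranges inside $[f(i),\infty)$. Therefore
\[
\sum_jH_{ij}\le\int_0^\infty\min\{e^{-b},e^{-y/2}\}\,dy=(2b+2)e^{-b}\le12e^{-5}e^{-a(g)},
\]
where we used that $(2x^2+2x+12)e^{-x}$ decreases in $x=\sqrt{a(g)}$.

Altogether, $|\Cov(F,G)|\le(24e^{-5}+O(1/n))e^{-a(g)}$, uniformly in $g$ and $\ell$. This is at most $e^{-a(g)}$ for large $n$.
\end{proof}

We now choose $\ell=n$ in case (i), $\ell=\lceil n/\ln n\rceil$ in case (ii), and $\ell=\lceil\ln^3n\rceil$ in case (iii). Let $X^{(n)}$ be the sum modulo $2$ of $Y$ and an independent sequence of i.i.d.\ bits with mean $p$. By (F1) and (\ref{eq:rare}), $X^{(n)}$ belongs to $\M(a)$ and $P(X^{(n)}_0=1)\le2n^{-10}$.

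\begin{lemma}[long stretches of ones]\label{l:run}
Let $V\subset[1,n]$ be an interval with $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ points. Then
\[
P(X^{(n)}_{1..n}=1_V)\ge\exp(-(1+o(1))R(n)).
\]
\end{lemma}
\begin{proof}
Delete every $(\ell+1)$st point of $V$. This leaves a shape $A_*$ with $t_*=\lceil|V|/(\ell+1)\rceil$ runs. By (\ref{eq:ext}) on the interval $[1-n,2n]$, we have $P(Y_{1..n}=1_{A_*})\ge W(A_*)/2$. The independent bits fill in exactly the deleted points with probability at least $p^{t_*}(1-p)^n$. The probability in question is thus at least $\frac14p^{2t_*}e^{-r(A_*)}$. In each case $t_*\ln n=o(R(n))$, so it remains to prove that
\begin{equation}\label{eq:goal}
r(A_*)\le(1+o(1))R(n).
\end{equation}

In case (i), $r(A_*)=v$. Comparing the integral $f(n)$ with a dyadic sum gives $f(n)\le(1+o(1))R(n)+O(a(n))$. Now (\ref{eq:goal}) follows from (\ref{eq:R}).

In cases (ii) and (iii), $t_*\to\infty$. Put $w=c(\ell+1)^\gamma$, and note that $v=O(w)$. For a non-empty $A\preceq A_*$, let $y=r(A)/w$, and let $t$ be the number of runs of $A_*$ in the hull of $A$. For a split of $A$ we have $t=t'+t''+z$, where $z\ge0$ runs of $A_*$ lie between the two parts. Its width satisfies $u+2\ell=(z+2)(\ell+1)$.

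Hence there is a constant $D$, depending only on $c$ and $\gamma$, such that one of three things holds for each $A$. Either $A$ is one run and $y\le D$; or $A$ has the same cost as some non-empty $A'\prec A$; or for some split
\begin{equation}\label{eq:y}
y\le\min\{s,\ s/2+z^\gamma+D\},\qquad s=y'+y''.
\end{equation}
For $\omega\in[1/2,1)$, averaging the two entries of the minimum gives
\[
y\le\omega s+2(1-\omega)z^\gamma+D.
\]
Suppose that $\omega<2^{\gamma-1}$ and that $C\ge0$ satisfies, for all $t',t'',z\ge0$,
\begin{equation}\label{eq:holder}
\omega C(t'^\gamma+t''^\gamma)+2(1-\omega)z^\gamma\le C(t'+t''+z)^\gamma.
\end{equation}
Choose $\beta\in(0,\gamma)$ with $\omega2^{1-\beta}<1$, and let $D'=D/(1-\omega2^{1-\beta})$. Since $t'^\beta+t''^\beta\le2^{1-\beta}t^\beta$, induction on $\#A$ gives
\begin{equation}\label{eq:lin}
y\le Ct^\gamma+D't^\beta.
\end{equation}

In case (ii), take $\omega=\max\{1/2,2^{1-1/\gamma}\}<2^{\gamma-1}$. H\"older's inequality gives (\ref{eq:holder}) with
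\[
C=2(1-\omega)\big(1-2\omega^{1/(1-\gamma)}\big)^{\gamma-1}=C_\gamma.
\]
Since $wt_*^\gamma\sim c(n/2)^\gamma$, we obtain (\ref{eq:goal}).

In case (iii), take $\omega=3/4$ and $C=1/2$. Then (\ref{eq:lin}) gives $y\le t+D''$ for a constant $D''$. Fix $\epsilon\in(0,1/10)$, let $y_0=\max\{D'',D/\epsilon\}$, and consider the convex non-decreasing function
\[
\psi(y)=(1/2-\epsilon)\,y\,\max\{0,\log_2(y/y_0)\}.
\]
We show by induction on $\#A$ that $t\ge\psi(y)$. For $y\le2y_0$, convexity gives $\psi(y)\le\max\{0,y-y_0\}\le t$. For $y>2y_0$, only the alternative (\ref{eq:y}) needs an argument. It gives $s\ge y$ and $z\ge(1-\epsilon)y-s/2$. The function $2\psi(s/2)-s/2$ increases for $s>2y_0$, because $0.4/\ln2>1/2$. Thus
\[
t\ge2\psi(s/2)-s/2+(1-\epsilon)y\ge2\psi(y/2)+(1/2-\epsilon)y=\psi(y).
\]
Inverting this for $A_*$ gives $r(A_*)\le(1+o(1))wt_*/((1/2-\epsilon)\log_2t_*)$. Here $wt_*\sim cn/2$ and $\log_2t_*\sim\log_2n$. As $\epsilon$ is arbitrary, (\ref{eq:goal}) follows.
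\end{proof}

\begin{theorem}[lower bound, known distributions]\label{t:low}
For every rate $a$ and every $\epsilon\in(0,1/2)$ there are binary processes $\mu_0,\mu_1\in\M(a)$, with $\mu_0(X_1=1)\le\epsilon$ and $\mu_1(X_1=1)\ge1-\epsilon$, and numbers
\[
q_n\ge\exp(-(1+o(1))R(n)),
\]
such that the following holds for all large $n$ and all $N\ge3$. Let $\theta_1=0$ and $\theta_2=1$, and let $\theta_3,\dots,\theta_N$ be independent fair bits. Given these labels, draw independent samples $\x_i$ of length $n$ from $\mu_{\theta_i}$. Then every clustering function outputs the target clustering with probability at most $(1-q_n)^{N-2}$.
\end{theorem}
In particular, for each clustering function and each $n$, the bound holds for some fixed labels. For all labels there are exactly two clusters, and by (F1) the joint distribution is stationary ergodic with $\alpha(g)\le\rho(g)\le e^{-a(g)}$.
\begin{proof}
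Take the processes $X^{(n)}$, $n\ge n_0$, independent, where $n_0$ is large and $\sum_{n\ge n_0}2n^{-10}\le\epsilon$. At each time almost surely only finitely many of them equal $1$. Their sum $X$ modulo $2$ is therefore well defined, and belongs to $\M(a)$ by (F1). Let $\mu_0$ be the law of $X$ and $\mu_1$ that of $1-X$.

Fix $n\ge n_0$, and let $Z$ be the sum of all the components other than $X^{(n)}$. Divide $[1,n]$ into two halves $V$ and $V'$. Let $2q_n$ be the smaller of the two corresponding probabilities in Lemma~\ref{l:run}. Since $1-1_{V'}=1_V$ on $[1,n]$, both $\mu_0(x)$ and $\mu_1(x)$ are at least $2q_nP(Z_{1..n}=x\oplus1_V)$ for every $x\in\{0,1\}^n$. Hence
\[
\sum_x\min\{\mu_0(x),\mu_1(x)\}\ge2q_n.
\]
The target clustering determines all the labels, and the pairs $(\theta_i,\x_i)$ are independent. The probability of finding all the labels is therefore at most
\[
\Big(\frac12\sum_x\max\{\mu_0(x),\mu_1(x)\}\Big)^{N-2}\le(1-q_n)^{N-2}.\qedhere
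\]
\end{proof}

\subsection{An algorithm that attains the bound}
{\bf Algorithm~1} takes only the samples as input. For $n\ge3$, put $h=\lceil\sqrt{\ln n}\rceil$, $M=\lfloor n/h\rfloor$ and $\delta_n=1/\ln h$.
\begin{enumerate}
\item Cut the first $Mh$ terms of each sample into $M$ blocks of length $h$.
\item Represent each sample by its first block that is within $\hat d$-distance $\delta_n$ of more than $M/2$ of its blocks. If there is no such block, use the first block.
\item Join two samples if their representatives are within distance $3\delta_n$, and output the connected components.
\end{enumerate}
This takes $O(NM^2+N^2)$ evaluations of $\hat d$ on blocks of length $h$.

Call a block of a sample from $\mu$ \emph{bad} if its distance from $\mu$ exceeds $\delta_n/2$. By Lemma~\ref{l:block}, a block is bad with probability at most $\eta_n$, where $0<\eta_n\to0$.

\begin{lemma}[a bad majority is unlikely]\label{l:maj}
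Uniformly over $\mu\in\M(a)$, the probability that at least $M/2$ of the $M$ blocks are bad is at most $\exp(-(1-o(1))R(n))$.
\end{lemma}
\begin{proof}
Continue the sequence of blocks indefinitely, and let $\xi_i$ indicate that block $i$ is bad. For slow rates every scale contributes to the exponent, and we follow a high moment through the scales. For fast rates we can afford a union bound over the positions of the bad stretches.

\smallskip\noindent\emph{Case (i).}
The process $\xi$ belongs to $\M(a)$. Put
\[
J=\lceil\log_2M\rceil,\qquad j_0=\lceil\sqrt J\rceil,\qquad b=a(n),\qquad q=b\sqrt J.
\]
For large $n$ we have $q\ge4b$, and then for all $z,z'\ge0$
\begin{equation}\label{eq:pt}
\Big(\frac{z+z'}2\Big)^q\le e^{-b}(z^q+z'^q)+e^{4b^2/q}(zz')^{q/2}.
\end{equation}
To see this, scale so that $\{z,z'\}=\{1+x,1-x\}$ with $x\in[0,1]$. If $x\ge2b/q$, then $(1+x)^q\ge e^{qx/2}\ge e^b$. Otherwise $(1-x^2)^{q/2}\ge e^{-qx^2}\ge e^{-4b^2/q}$.

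For $j_0\le j\le J$, let $S_j$ be the average of $\xi_1,\dots,\xi_{2^j}$, and put
\[
g_j=2^{j-j_0},\qquad Z_j=\max\{0,\ S_j-1/10-j2^{-j_0}\}.
\]
Let $Z_j'$ be $Z_j$ shifted by $2^j+g_j$ blocks. Moving the second half of $S_{j+1}$ by $g_j$ blocks changes this average by less than $2^{-j_0}$. Hence $Z_{j+1}\le(Z_j+Z_j')/2$. By mixing and the Cauchy--Schwarz inequality,
\[
\E(Z_jZ_j')^{q/2}\le(\E Z_j^{q/2})^2+e^{-a(g_j)}\E Z_j^q\le\big(P(Z_j>0)+e^{-a(g_j)}\big)\E Z_j^q.
\]

Apply (F2) with $\epsilon=1/20$ and $K=\lceil3200b\rceil$. For large $n$ we have $\eta_n\le1/20$, $2K\le2^{j_0}$ and $a(g_j)\le b$. This gives $P(Z_j>0)=O(b)e^{-a(g_j)}$. With (\ref{eq:pt}), we obtain
\[
\E Z_{j+1}^q\le O(b)\,e^{4b/\sqrt J}\,e^{-a(g_j)}\,\E Z_j^q.
\]
Multiply these bounds over $j_0\le j<J$, starting from $Z_{j_0}\le1$. The sum of the $a(g_j)$ is $R(n)$ with $O(\sqrt J)$ terms omitted, each at most $b$.

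If half of the $M$ blocks are bad, then $S_J\ge1/4$, and so $Z_J\ge1/20$ for large $n$. This has probability at most
\[
20^q\,\E Z_J^q\le\exp\big(-R(n)+O(b\sqrt J+J\ln b)\big).
\]
The remainder is $o(bJ)$, which is $o(R(n))$ by (\ref{eq:R}).

\smallskip\noindent\emph{Cases (ii) and (iii).}
Write $R=R(n)$. Fix $\tau\in(0,1)$, and then $\epsilon>0$ so small that
\begin{equation}\label{eq:tau}
(1+\epsilon)\tau^{1/\gamma}/2<1/2-2\epsilon.
\end{equation}
Combine consecutive blocks into groups of $\Lambda=h\lceil n/(\epsilon Rh)\rceil$ observations. Then $\Lambda\to\infty$ and $\Lambda=O(n/R)$, and the $M$ blocks contain at most $\epsilon R$ complete groups. Call a group bad if more than a fraction $\epsilon$ of its blocks are bad. This has probability at most $\eta_n/\epsilon$. If half of the $M$ blocks are bad, then for large $n$ the bad complete groups have total length at least $(1/2-2\epsilon)n$.

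Let $\Phi(t)$ be the supremum, over all sets of $t$ groups, of the probability that all of them are bad. In a set of $2t+z$ groups, the first $t$ and the last $t$ are separated by at least $z\Lambda$ observations. Therefore
\begin{equation}\label{eq:Phi}
\Phi(2t+z)\le\Phi(t)^2+e^{-a(z\Lambda)}\Phi(t).
\end{equation}
Let $L(u)=\Lambda\min\{t\ge1:\Phi(t)\le e^{-u}/2\}$. Then $L(u)=\Lambda$ for $u\le u_0:=\ln(\epsilon/2\eta_n)$, and $u_0\to\infty$.

Let $G(u)=(u/c)^{1/\gamma}$ be the inverse of $a$. For large $n$ we have $G(x+1)\le(1+\epsilon)G(x)+\Lambda$ for all $x\ge0$. Taking $z=\lceil G(u-u'+1)/\Lambda\rceil$ in (\ref{eq:Phi}) gives
\begin{equation}\label{eq:L}
L(u)\le2L(u')+(1+\epsilon)G(u-u')+2\Lambda\qquad(u/2\le u'\le u).
\end{equation}
For $u\le R$, apply this with $u'=u/2$ until the argument is at most $u_0$. The number $D$ of steps satisfies $2^D\le1+2R/u_0$, so $2^D\Lambda=o(n)$. Hence
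\begin{equation}\label{eq:half}
L(u)\le o(n)+(1+\epsilon)\sum_{i=1}^D2^{i-1}G(2^{-i}u).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\limsup_{n\to\infty}L(\tau R)/n\le(1+\epsilon)\tau^{1/\gamma}/2.
\end{equation}

In case (iii), the sum in (\ref{eq:half}) equals $Du/2c$, and $D\le\log_2n$ for large $n$. This gives (\ref{eq:claim}).

In case (ii), the sum is $O(G(u))$. Put $y=\max\{1/2,2^{-\gamma/(1-\gamma)}\}$ and $\zeta=2y^{1/\gamma}<1$. Direct substitution shows that $C_\gamma=(1-\zeta)^\gamma/(1-y)$. Apply (\ref{eq:L}) with $u'=yu$ a fixed number $i$ of times, and then apply (\ref{eq:half}). This gives
\[
L(u)\le o(n)+O(\zeta^iG(u))+(1+\epsilon)\frac{(1-y)^{1/\gamma}}{1-\zeta}\,G(u),
\]
where the constant in $O(\cdot)$ does not depend on $i$. Since $G(\tau R)=(\tau C_\gamma)^{1/\gamma}n/2$, letting $n\to\infty$ and then $i\to\infty$ gives (\ref{eq:claim}).

By (\ref{eq:tau}) and (\ref{eq:claim}), for large $n$ any given set of groups of total length at least $(1/2-2\epsilon)n$ is entirely bad with probability at most $e^{-\tau R}$. There are at most $2^{\epsilon R}$ such sets to consider. As $\tau$ can be taken close to $1$ and $\epsilon$ close to $0$, the lemma follows.
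\end{proof}

\begin{theorem}[upper bound, unknown rate and number of clusters]\label{t:up}
Let $a$ be a rate. Suppose that each of the $N$ samples is generated by a process in $\M(a)$, and that distinct generating processes are at distance greater than $6\delta_n$. Then, whatever the dependence between the samples, Algorithm~1 errs with probability at most
\[
N\exp(-(1-o(1))R(n)),
\]
where the $o(1)$ term depends only on $a$ and $n$.
\end{theorem}
For fixed processes the separation condition holds from some $n$ on, because $\delta_n\to0$. For fixed $N$ the bound is summable in $n$, so the algorithm is also strongly consistent.
\begin{proof}
By Lemma~\ref{l:maj}, outside an event of the stated probability, more than half of the blocks of every sample are good, that is, not bad. Two good blocks of a sample are within $\delta_n$ of each other, so a block as required in step~2 exists. Any such block is within $\delta_n$ of some good block, and hence within $3\delta_n/2$ of the generating process. The representatives of two samples are thus at distance at most $3\delta_n$ if the processes coincide, and at distance greater than $6\delta_n-3\delta_n$ otherwise.
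\end{proof}

\noindent{\bf A growing number of samples.} Both theorems are uniform in $N$. Fix $\epsilon>0$ and let $N$ depend on $n$. If $\ln N\le(1-\epsilon)R(n)$, and the distances between distinct processes stay bounded away from $0$, then Algorithm~1 finds the target clustering with probability tending to $1$. If $\ln N\ge(1+\epsilon)R(n)$, then $Nq_n\to\infty$. In the setting of Theorem~\ref{t:low}, every clustering function then succeeds with probability tending to $0$. For example, under the bound $\rho(g)\le(1+g)^{-\theta}$, the number of samples of length $n$ that can be clustered without a mistake is $n^{(\theta/2+o(1))\log_2n}$.

\section{Conclusion}
For the rates considered, a bound on the $\rho$-mixing coefficients determines the worst-case error exponent of clustering exactly. At this level of precision, clustering dependent samples into an unknown number of unknown distributions is no harder than choosing between two known processes, one consisting almost entirely of zeros and the other almost entirely of ones.

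The results concern the leading term of the exponent. The threshold $\delta_n$ decreases very slowly, and we make no claim about performance at moderate $n$. The lower-order terms, where the distance between the clusters may enter, remain to be found. So do the exponents for the rates outside Definition~1, such as those faster than geometric.

\end{document}
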